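\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\eps{\varepsilon}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\risk{\mathcal{R}}
\def\np{n_{\mathrm{prop}}}
\def\wh{\widehat}

\title{The sample complexity of proper robust learning\\ with ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness to test-time perturbations costs no extra samples, up to constant factors, if the learner may output a predictor from outside the hypothesis class. We show that this fails when the learner must return a ReLU network of the given architecture, as adversarial training does. For one hidden layer of width $W$, $d$ inputs and Euclidean perturbations, the optimal proper sample complexity in the realizable case is of order $dW(\kappa\log(2W/\kappa)+\log(1/\eps))/\eps$, where $\kappa=\min\{d,W\}$, for all large $d,W$ and all $\eps$ below a constant multiple of $1/W$. The lower bound extends to every norm and, for smaller $\eps$, to every depth. At any fixed depth with $W=d$ and inverse polynomial $\eps$, the best proper learner needs $\Theta(d^3/\eps)$ samples, while an improper one needs $O(d^2\log d/\eps)$. The proof constructs data on which an accurate network can move its adversarial examples but cannot remove them.
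\end{abstract}

\section{Introduction}

In \emph{adversarially robust learning}, a prediction counts as correct only if it stays correct under every small perturbation of the input. The usual approach is \emph{adversarial training} \cite{madry}: one fixes a neural network architecture and looks for weights that classify the training data robustly. This procedure is \emph{proper}, since its output belongs to the class with which it competes. It remains proper if one adds regularization, early stopping, data augmentation, or any other rule for selecting the weights. It is therefore natural to ask how many samples the best such rule needs.

For halfspaces, Cullina et al.~\cite{cullina} showed that norm-bounded perturbations leave the classical sample bounds unchanged. Montasser et al.~\cite{mhs} constructed a class of VC dimension one that no proper rule learns robustly, and proved that improper rules learn every VC class. Recently, Montasser \cite{bagging} and Hanneke and Shaeiri \cite{hs} showed that improper rules need a number of samples only linear in the VC dimension. These results do not determine the cost of being proper for neural networks. In the counterexample of \cite{mhs}, every hypothesis is defined to have adversarial examples. A class of networks contains all halfspaces and many other well-behaved classifiers, and a good training rule might always be able to find one that generalizes.

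We show that no such rule exists. For fully connected ReLU networks of fixed depth and of width equal to the input dimension $d$, every proper learner needs $\Omega(d/\log d)$ times as many samples as an improper one, once the target error is polynomially small. For one hidden layer we determine the proper sample complexity in this regime up to absolute constants. It is attained by robust empirical risk minimization, so a more careful choice of weights can gain only a constant factor.

Section~\ref{sec:framework} sets up the problem and compares it with earlier work. Section~\ref{sec:main} states the lower and upper bounds. Section~\ref{sec:construction} describes the two constructions behind the lower bound. The proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
We write $[x]_+=\max\{x,0\}$, and $e_i$ for the standard basis vectors. The letters $c_0,C,C_0$ denote positive absolute constants, and $C$ may change from line to line. Logarithms are natural.

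\section{The framework of proper robust learning}\label{sec:framework}

Let $\cF=\cF_{d,W,L}$ be the class of functions $\R^d\to\R$ computed by fully connected networks with $L$ hidden layers of $W$ ReLU units each and an affine output. All weights and biases are arbitrary real numbers. Their number is
\[
P=(d+1)W+(L-1)(W+1)W+W+1 .
\]
A network $f$ assigns the label $+1$ to $x$ if $f(x)>0$, and $-1$ otherwise. Fix a norm on $\R^d$ and a radius $r>0$, and let $B$ be the closed ball of radius $r$ about the origin. We say that $f$ \emph{fails} at an example $(x,y)$ if it assigns the label $-y$ to some point of $x+B$. The \emph{robust risk} under a distribution $\cD$ on $\R^d\times\{\pm1\}$ is
\[
\risk(\cD,f)=\cD\{(x,y): f\text{ fails at }(x,y)\},
\]
and $\cD$ is \emph{realizable} if $\risk(\cD,f)=0$ for some $f\in\cF$.

A \emph{proper learner} is a possibly randomized map from samples to $\cF$, with no computational restriction. Let $\np(\eps)$ be the least $n$ for which some proper learner, given $n$ independent examples from any realizable $\cD$, returns a network of robust risk at most $\eps$ with probability at least $1/2$.

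\subsection{Relationship to other results on robust learning}

\paragraph{Improper learning}
The VC dimension of $\cF$ is $O(PL\log P)$ \cite{bhlm}. Improper robust learning attains the optimal VC rates \cite{hs}, so for $\cF$ it needs
\begin{equation}\label{eq:improper}
O(PL\log P/\eps)
\end{equation}
samples. Without an adversary, empirical risk minimization is proper and needs at most a factor $O(\log(1/\eps))$ more than \eqref{eq:improper} \cite{behw}. We use these bounds only for comparison.

\paragraph{Uniform convergence}
The robust loss class has been studied through its VC dimension \cite{cullina} and its Rademacher complexity \cite{yin}. Filmus et al.~\cite{filmus} give general upper bounds for semialgebraic classes in the closely related strategic setting. A lower bound on such a complexity measure shows that some hypothesis overfits, but not that a learner must select it. For instance, a set of positive examples may be shattered by the robust loss, and yet the constant classifier is robustly correct on all of them.

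\paragraph{Lower bounds for learners}
The closest result is that of \cite{mhs}. We borrow its strategy: every admissible hypothesis fails somewhere, and the distribution omits the points at which the target fails. Bhattacharjee et al.~\cite{tolerance} extend the failure of robust empirical risk minimization to bounded halfspaces, using specially chosen perturbation sets. Schmidt et al.~\cite{schmidt} separate robust from standard sample complexity in particular distributional models, and Li et al.~\cite{li} bound from below the size of a robust network. In our setting the class and the perturbation sets are the usual ones, and a robust network of the given size is assumed to exist.

\section{Learning ReLU networks robustly}\label{sec:main}

Throughout the paper, let
\[
\kappa=\min\{d,W\},\qquad \eps_0=\frac{1}{100L(W+1)^L}.
\]

\subsection{A lower bound for every proper learner}

\begin{theorem}\label{thm:lower}
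Let $d,W\ge C_0$ and $L\ge1$. For every norm on $\R^d$, every $r>0$ and every $\eps\in(0,\eps_0]$,
\[
\np(\eps)\ge c_0\,\frac{dW}{\eps}\left(\kappa\log\frac{2W}{\kappa}+\log\frac1\eps\right).
\]
\end{theorem}

The factor $dW$ is the number of weights in the first layer. On the hard distributions, the learner must determine about $\kappa\log(2W/\kappa)$ bits of a constant fraction of these weights. A wrong digit produces an adversarial example near a point of positive probability.

\subsection{An upper bound for robust empirical risk minimization}

The next bound is an application of the sign-counting method of Goldberg and Jerrum \cite{gj}. Its purpose is to show that Theorem~\ref{thm:lower} is sharp.

\begin{theorem}\label{thm:upper}
Suppose that the norm is $\ell_2$, or that it is $\ell_1$ or $\ell_\infty$ and $d\le W$. Put $\Gamma=\kappa\log(2W/\kappa)$ if $L=1$, and $\Gamma=WL$ otherwise. Let $\eps,\delta\in(0,1)$ and
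\[
n\ge \frac C\eps\left(P\Gamma+P\log\frac1\eps+\log\frac1\delta\right).
\]
Then, with probability at least $1-\delta$, every $f\in\cF$ that fails at none of $n$ independent examples from $\cD$ satisfies $\risk(\cD,f)\le\eps$.
\end{theorem}

Under the hypotheses of both theorems, networks with one hidden layer therefore have
\[
\np(\eps)=\Theta\left(\frac{dW}{\eps}\Big(\kappa\log\frac{2W}{\kappa}+\log\frac1\eps\Big)\right).
\]
For deeper networks with $W\le d$, the two bounds agree within a factor $O(L^2)$. As an example, fix $L$ and take $W=d$ and $\eps=d^{-L-1}$. For each of the three norms, the sample sizes as $d\to\infty$ are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & no adversary & adversary\\\hline
arbitrary learners & $O(d^2\log d/\eps)$ & $O(d^2\log d/\eps)$\\
proper learners & $O(d^2\log^2 d/\eps)$ & $\Theta(d^3/\eps)$
\end{tabular}
\end{center}

\begin{remark}
Theorem~\ref{thm:lower} does not cover $\eps>\eps_0$, or learners that return a wider network than the target. We also do not obtain the sharp dependence on $L$, or on $W$ when $L\ge2$ and $W\gg d$. The hard distributions have finite support, of diameter much larger than $r$, and the target networks have weights of high precision.
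\end{remark}

\section{Networks with unavoidable adversarial examples}\label{sec:construction}

We first construct small parametric families in which adversarial examples can be moved but not removed. We then show that labeled data can confine an arbitrary member of $\cF$ to such a family.

\subsection{Templates}

Consider the trapezoid
\begin{equation}\label{eq:trap}
\Lambda(x)=[x+1]_+-[x+\tfrac12]_++[x-1]_+-[x-\tfrac12]_+ .
\end{equation}
It takes values in $[0,1/2]$, equals $1/2$ for $|x|\le1/2$, and vanishes for $|x|\ge1$. We use families of the form
\[
\psi_\tau(\xi)=\psi(\xi)-\sum_{c=1}^J\Lambda(\lambda_c(\xi)-\tau_c),
\qquad \xi\in\R^{d_0},\quad \tau\in[0,M]^J,
\]
where $M\ge1$, the $\lambda_c$ are affine, and $\psi$ is a network with one hidden layer of $W_0$ units. Some coordinates of $\xi$ are declared \emph{free}, and $h$ denotes a vector supported on them. The family is an \emph{$(N,R)$-template} if there are $NR$ distinct points of $\R^{d_0}$, called \emph{probes} and divided into $N$ \emph{blocks} of size $R$, with two properties.
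\begin{itemize}
\item[(T1)] For every $\tau$, every block contains a probe $x$ such that $\psi_\tau(x+h)\le-1/8$ for some $h$ with $\|h\|_1\le1$.
\item[(T2)] For every choice of one probe from each block, there is a $\tau$ such that $\psi_\tau(x+h)\ge1/8$ for all the other probes $x$ and all $h$ with $\|h\|_\infty\le1$.
\end{itemize}

\begin{proposition}\label{prop:templates}
For all integers $J,K,b\ge1$ and $R\ge2$, the following templates with $J$ trapezoids exist:
\begin{itemize}
\item[(i)] a $(J,R)$-template with $d_0=1$ and $W_0=0$;
\item[(ii)] a $(JKb,R)$-template with $d_0=K+5$ and $W_0\le6KR^b$.
\end{itemize}
\end{proposition}

In (ii), each $\tau_c$ stores $Kb$ digits. Storing digits in a weight is a standard device in VC lower bounds \cite{bmm,bhlm}, where depth is used to read them. Here the perturbation supplies the digits and a single layer checks them. The check encodes discrete constraints by ReLU units, as in hardness proofs for verification \cite{katz}.

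\subsection{Forcing a template with labeled data}

Say that a template \emph{fits} if $28+4J+2W_0\le W$ and $I:=d-d_0-8\ge1$.

\begin{proposition}\label{prop:force}
Fix a template that fits, a depth $L$, a norm and a radius. There are distinct points $x^{(i)}\in\R^d$, indexed by the probes $x$ and by $i\in\{1,\dots,I\}$, and a finitely supported distribution $\cD_0$ with the following properties. Regard the points $x^{(i)}$ as positive examples, divided into $IN$ blocks according to $i$ and the block of $x$.
\begin{itemize}
\item[(a)] For every choice of one point from each block, some $f\in\cF$ has $\risk(\cD_0,f)=0$ and fails at none of the other points.
\item[(b)] Every $g\in\cF$ with $\risk(\cD_0,g)\le2\eps_0$ fails at some point in at least half of the blocks.
\end{itemize}
\end{proposition}

This is the main step. Along a line, a member of $\cF$ has at most $(W+1)^L$ affine pieces, and compositions of zigzags attain this number; see \cite{telgarsky,serra}. The distribution $\cD_0$ demands this many sign changes along two families of lines, which leaves the learner no spare unit. The locations of the sign changes confine a gradient of each first-layer unit to two planes, one for each family, and the planes meet in a line. This identifies the first layer, except for the positions of the trapezoids.

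Recovering a network from the geometry of its linear regions is an idea from the identifiability literature \cite{rolnick}. We need a version that uses finitely many labels, applies to every competing network, and leaves specified parameters undetermined.

\appendix
\section{Proofs}\label{sec:proofs}

The standard facts (F1)--(F4) used below are stated in Section~\ref{sec:facts}.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that if an $(N,R)$-template fits, $R\ge2^{12}$ and $\eps\le\min\{\eps_0,1/(8R)\}$, then
\begin{equation}\label{eq:general}
\np(\eps)>\frac{IN\log R}{16\eps}.
\end{equation}
The argument is of coupon-collector type, as in \cite{bhmz}.

Apply Proposition~\ref{prop:force}, and omit one uniformly random point from each of the $IN$ blocks, independently. Give each remaining positive example the mass $w=4\eps/(IN)$. These masses sum to $4\eps(R-1)\le1/2$. Distribute the rest of the mass according to $\cD_0$. The resulting distribution $\cD$ is realizable by (a). We may tell the learner which of its examples were drawn from $\cD_0$, since this can only help it.

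Let $g$ be the output. In each block, guess that the omitted point is the first one at which $g$ fails, and guess arbitrarily if there is none. Suppose that $\risk(\cD,g)\le\eps$. Then $\risk(\cD_0,g)\le2\eps_0$, so by (b) the network fails in at least $IN/2$ blocks. It fails at no more than $\eps/w=IN/4$ points that were not omitted. Hence at least a quarter of the guesses are correct.

Now let $n\le\log R/(4w)$. Fix a block, and let $U$ be the number of its $R-1$ retained points that are absent from the sample. Given the sample, the omitted point is uniform among the $U+1$ unseen points of the block. The guess is therefore correct with probability at most $\E[1/(U+1)]$. We have
\[
\E U=(R-1)(1-w)^n\ge(R-1)e^{-2wn}\ge(R-1)/\sqrt R>63 .
\]
The indicators that sum to $U$ are negatively correlated, because $(1-2w)^n\le(1-w)^{2n}$. Thus $\operatorname{Var}U\le\E U$, and Chebyshev's inequality gives
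\[
\E\frac1{U+1}\le\mathbf P\{U<\tfrac12\E U\}+\frac2{\E U}\le\frac6{\E U}.
\]
By Markov's inequality, the learner succeeds with probability at most $24/63<1/2$, on average over $\cD$. This proves \eqref{eq:general}.

Take $C_0=24\cdot2^{12}$ and $J=\lfloor W/16\rfloor$. Any template with $J$ trapezoids, $W_0\le W/4$ and $I\ge1$ then fits. We apply \eqref{eq:general} twice.

First use Proposition~\ref{prop:templates}(i) with $R=\lfloor1/(8\eps)\rfloor\ge12W$. Here $I=d-9$, and we obtain $\np(\eps)=\Omega(dW\log(1/\eps)/\eps)$.

Next use (ii) with $R=2^{12}$, $K=\lfloor\kappa/(24R)\rfloor\ge1$, and the largest integer $b$ for which $KR^b\le W/24$. Then $b\ge1$, $W_0\le W/4$, $I\ge d/2$ and $\eps_0\le1/(8R)$. Maximality gives $R^b>W/\kappa$, so $b\log R\ge\frac12\log(2W/\kappa)$. We obtain $\np(\eps)=\Omega(dW\kappa\log(2W/\kappa)/\eps)$. The larger of the two bounds is at least half of their sum. \qed

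\subsection{Proof of Theorem~\ref{thm:upper}}

We count the failure patterns on $n\ge P$ examples. Choose one network for each pattern. There is an $\eta>0$ such that, whenever one of these finitely many networks is positive somewhere on one of the $n$ balls, it is at least $\eta$ somewhere on that ball.

Fix an example $(x,y)$ and declare each hidden unit on or off. Under this assignment, all preactivations and the output at $x+z$ are affine in $z$, with coefficients that are polynomials of degree at most $L+1$ in the parameters. Consider the system $Gz\le b$ which says that the preactivations have the declared weak signs and that the output is at most $0$ (if $y=1$) or at least $\eta$ (if $y=-1$). It has $WL+1$ rows. A chosen network fails at $(x,y)$ exactly when, for some assignment, this system has a solution in $B$.

If the system is feasible, its solution of least Euclidean norm lies in the span of the tight rows. It therefore equals
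\[
z_S=G_S^\top(G_SG_S^\top)^{-1}b_S
\]
for some set $S$ of at most $d$ independent rows, where $z_\emptyset=0$. For the $\ell_2$ ball it suffices to test, for each $S$, whether $\det(G_SG_S^\top)>0$, $Gz_S\le b$ and $\|z_S\|_2^2\le r^2$. For the $\ell_\infty$ ball, add its $2d$ inequalities to the system and omit the last test. For the $\ell_1$ ball, do the same with each of the $2^d$ simplices into which the orthants divide it. After clearing denominators, each assignment contributes at most $e^{C\Gamma}$ polynomial sign tests, of degree at most $e^{C\Gamma}$.

There are $2^{WL}\le e^{C\Gamma}$ assignments, unless $L=1$ and $d<W$. In that case, first partition the parameter space by the signs of all minors of the $W\times(d+1)$ matrix of first-layer weights and biases. There are fewer than $\binom{W+d+1}{d+1}$ minors, so (F1) gives at most $e^{CP\Gamma}$ parts. By (F2), the sign vectors in the column space are the same throughout each part. By (F1), they number at most $(8eW/(d+1))^{d+1}\le e^{C\Gamma}$. Only the corresponding assignments need to be tested in that part.

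In all cases, (F1) now bounds the number of failure patterns by $(e^{C\Gamma}n/P)^P$. Insert this in (F3) and use $P\log(2n/P)\le P\log(1/\eps)+\eps n/8+CP$. \qed

\subsection{Proof of Proposition~\ref{prop:templates}}

(i) Let the single coordinate be free. Take $\psi=1/4$, $\lambda_c(\xi)=2(\xi-2Rc)$ and $M=4(R-1)$. Block $c$ consists of the points $2(Rc+\rho)$ with $0\le\rho<R$. The center $2Rc+\tau_c/2$ of trapezoid $c$ is within distance $1$ of a probe in block $c$, and $\psi_\tau\le-1/4$ there. This gives (T1). If $\tau_c=4\rho$, the trapezoid is supported within distance $1/2$ of $2(Rc+\rho)$. This gives (T2).

(ii) Put $Q=R^b$ and $M=Q^K-1$. Write $\xi=(\xi_1,\dots,\xi_4,h_0,\dots,h_K)$, where the last $K+1$ coordinates are free, and set
\[
y_l=(K+1)Qh_l,\qquad V=\sum_{l=1}^KQ^{l-1}y_l .
\]
Write each digit position $m\in\{0,\dots,Kb-1\}$ as $m=(l-1)b+s$ with $0\le s<b$, and define
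\[
\theta_m=y_l-R^{s+1}y_0-R^s\xi_4,\qquad \Delta_m=\xi_3-2m\xi_2+m^2 .
\]
For a constant $H$ to be chosen, let $\lambda_c=V+H(\xi_1-c)$ and
\[
\mathrm{pen}=\sum_{l=0}^K\operatorname{dist}(y_l,\{0,\dots,Q-1\})
+\sum_m\Big([-\theta_m-H\Delta_m]_++[\theta_m-R^s+1-H\Delta_m]_+\Big).
\]
Each distance is a linear combination of $2Q$ ReLU units. Thus $\mathrm{pen}$ uses at most $2Q(K+1)+2Kb\le6KQ$ units. Set $\psi=1/4+H'\,\mathrm{pen}$, with $H'>0$ also to be chosen. Block $(c,m)$ consists of the probes $(c,m,m^2,\rho,0,\dots,0)$ with $0\le\rho<R$.

On the cube $\|h\|_\infty\le1$ around such a probe, $\Delta_{m'}=(m-m')^2$. Take $H$ so large that, on this cube, all terms with $m'\ne m$ and all trapezoids with $c'\ne c$ vanish for every $\tau$. If $\mathrm{pen}=0$ at a point of the cube, then $V$ is an integer in $[0,M]$ whose base-$R$ digit in position $m$ is $\rho$. Conversely, every such integer occurs at a point with $\mathrm{pen}=0$ and $\|h\|_1\le1$: let $y_1,\dots,y_K$ be its base-$Q$ digits and $y_0=\lfloor y_l/R^{s+1}\rfloor$.

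For (T1), take an integer nearest to $\tau_c$ and let $\rho$ be its digit in position $m$. At the point just described, $\psi_\tau=-1/4$.

For (T2), let $\tau_c$ be the integer whose digit in position $m$ is the value chosen in block $(c,m)$. Around any other probe of that block, $\mathrm{pen}=0$ implies $|V-\tau_c|\ge1$. Hence $\mathrm{pen}$ is bounded away from zero on the compact part of the cube where $\Lambda(V-\tau_c)\ge1/8$. There are finitely many probes and choices, so we can take $H'$ with $H'\,\mathrm{pen}\ge1/2$ on all of these sets. Then $\psi_\tau\ge1/8$ on the whole cube. \qed

\subsection{Proof of Proposition~\ref{prop:force}}

Write the coordinates of $\R^d$ as $(t,p,q,\xi,a)\in\R^2\times\R^2\times\R^4\times\R^{d_0}\times\R^I$. Call the subspace $a=0$ the \emph{core}, and put $\xi^{(i)}=(0,0,0,\xi,e_i)$. The class $\cF$ is invariant under invertible linear maps, so we may postpone the choice of basis, and with it the shape of $B$, to Step 5.

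Let $\Delta=WM+1$ and $\sigma_u=(-1)^{u+1}$. We use a constant $H\ge12\Delta$ that is sufficiently large in terms of the template.

\paragraph{Step 1: zigzags.}
Let $Z$ be the continuous function with consecutive affine pieces $s_j(x-j)$, $0\le j\le W$, where $s_0=-2$ and $s_j=\sigma_j$ for $j\ge1$. Its breakpoints are $\beta_1=1/3$ and $\beta_j=j-1/2$ for $j\ge2$. Define
\begin{align*}
S^1_0&=\{3\}\cup\{5\le u\le28: u\bmod8\in\{1,2,3,4\}\},\\
S^2_0&=\{3\}\cup\{5\le u\le28: u\bmod4\in\{1,2\}\}.
\end{align*}
For $k=1,2$, let $\rho^k_1=3$, $\rho^k_u=-2$ for $u\in S^k_0$, and $\rho^k_u=2$ otherwise. Then
\begin{equation}\label{eq:zigzag}
Z(x)=7+\sum_{u=1}^W\sigma_u[\rho^k_u(x-\beta_u)]_+ .
\end{equation}
Indeed, both sides have the same changes of slope. Since $S_0^k$ consists of $3$ and six pairs $\{u,u+1\}$ with $u$ odd, the right side equals $7+(5-2x)-12=-2x$ for $x<\beta_1$.

Every piece of $4WZ$ covers $[-2W,2W]$, and the preimage of this interval lies in its interior. The composition of $L-1$ copies of $4WZ$ therefore has $(W+1)^{L-1}$ nonconstant affine pieces, each with a zero in its interior. After an increasing affine change of the argument and possibly a change of sign, we obtain a function $\chi$ with zeros $0=\zeta_0<\zeta_1<\dots<\zeta_{\max}$ that is increasing at $0$ and affine within distance $H$ of each zero. Its zeros are at least $2H$ apart. For $L=1$, $\chi$ is the identity. Put $\omega=3(\zeta_{\max}+H)$.

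\paragraph{Step 2: the target networks.}
For $T\in[0,M]^{I\times J}$, define affine functions $v_u^0(\xi,a)$, $1\le u\le W$, as follows.
\begin{itemize}
\item The units $25+4c,\dots,28+4c$ are the four terms of $\Lambda(\lambda_c(\xi)-\sum_iT_{ic}a_i)$, in the order of \eqref{eq:trap}.
\item Each unit of $\psi$ is written as $\sigma_u[v^0_u]_+$ for its own index $u>28+4J$ of suitable parity. This is possible because the template fits.
\item The function $v_2^0$ is the constant $7\omega$ minus the output bias of $\psi$. It is positive for large $H$. All remaining $v_u^0$ are zero.
\end{itemize}
Let $\pi_1$ be the identity permutation, and let $\pi_2$ exchange the second and fourth units of every trapezoid. For vectors $\gamma_u\in\R^4$ chosen in Step 3, set
\begin{gather*}
v_u=v_u^0(\xi,a)+\sum_{k=1}^2\Big(\rho_u^kt_k-\big(\rho_u^k\omega\beta_{\pi_k(u)}+v_u^0(0,0)\big)p_k\Big)+\langle\gamma_u,q\rangle,\\
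\phi_T=7\omega+\sum_u\sigma_u[v_u]_+,\qquad f_T=\chi\circ\phi_T .
\end{gather*}
Then $f_T\in\cF$ and $\phi_T(\xi^{(i)})=\psi_{T_i}(\xi)$, where $T_i$ is row $i$ of $T$.

The \emph{central line} $\cL_k$ has $p_k=1$, $t_k$ arbitrary, and all other coordinates zero. By \eqref{eq:zigzag}, $\phi_T=\omega Z(t_k/\omega)$ on $\cL_k$. The active set and the affine function of its $j$th piece are
\[
S^k_j=S_0^k\mathbin{\triangle}\{\pi_k(1),\dots,\pi_k(j)\},\qquad
\Phi^k_j=7\omega+\sum_{u\in S^k_j}\sigma_uv_u .
\]
On the core, $\Phi^k_j$ does not depend on $T$. Its coefficient of $a_i$ is $-T_{ic}$ if $S^k_j$ contains an odd number of units of some trapezoid $c$, and is zero otherwise.

\paragraph{Step 3: general position.}
We choose the $\gamma_u$ so that, for $j\ge1$, the gradients $\nabla_q\Phi^k_{j-1}$ and $\nabla_q\Phi^k_j$ are independent, and the planes $\Pi^k_j$ that they span satisfy
\begin{equation}\label{eq:planes}
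\Pi^1_j\cap\Pi^2_{j'}=
\begin{cases}\R\gamma_j&\text{if }\pi_2(j')=j,\\ \{0\}&\text{otherwise.}\end{cases}
\end{equation}
To see that this is possible, let $S=S^1_{j-1}$, $S'=S^2_{j'-1}$ and $u'=\pi_2(j')$. The set $\{5,\dots,28\}\setminus\{j,j'\}$ does not contain $u'$, and it contains eight consecutive integers. On these eight, $S$ agrees with $S_0^1$ or its complement, and $S'$ agrees with $S_0^2$ or its complement. They therefore include an element of $S\setminus S'$ and an element of $S'\setminus S$.

It follows that $\operatorname{span}(\mathbf 1_S,e_j)$ and $\operatorname{span}(\mathbf 1_{S'},e_{u'})$ are planes in $\R^W$ whose intersection is $\R e_j\cap\R e_{u'}$. For generic $\gamma_u$, the linear map $e_u\mapsto\sigma_u\gamma_u$ into $\R^4$ is injective on the sum of each of these finitely many pairs of planes. It sends them to $\Pi^1_j$ and $\Pi^2_{j'}$, which gives \eqref{eq:planes}.

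\paragraph{Step 4: marked points.}
On $\cL_k$, the network $f_T$ changes sign at the $(W+1)^L$ times $\omega j+\zeta_l/s_j$. These times are at distance at least $H$ from one another and from the breakpoints of $\phi_T$. Let $D\ge1$ be the length of an interval that contains all of their $\Delta$-neighborhoods.

Choose $2(d_0+8)$ \emph{core offsets}: vectors in the core, any $d_0+8$ of which are independent, so short that none changes any $v_u$ by more than $1$. The $i$th \emph{row offset} is the unit vector of the coordinate $a_i$. For each offset $o$, consider the lines
\[
\cL_k+D^{-m}o,\qquad k=1,2,\quad 0\le m\le L,
\]
with the time parameter inherited from $\cL_k$.

Let $0<\eta\le1$. On any of these lines, or on a central line, the time at which $\Phi^k_j=\zeta_l$ ranges over a closed interval as $T$ varies. This interval may be a single point. Enlarge it by $\eta$ on both sides, and call the result \emph{window} $(j,l)$. An offset changes $\Phi^k_j$ by at most $WM$, so the window lies within $\Delta$ of $\omega j+\zeta_l/s_j$. In particular, windows with different indices are at least $2$ apart in time, even on different lines.

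\emph{Mark} the two endpoints of every window. At a marked point, for every $T$, the active set is $S^k_j$ and
\begin{equation}\label{eq:margin}
|v_u|\ge H\quad\text{for all }u,\qquad \eta\le|\phi_T-\zeta_l|\le3\Delta\le H/4 .
\end{equation}
All $f_T$ assign the same label to it, and we give it this label. The marked points of the two central lines form the \emph{central group}. Those belonging to one offset form a \emph{core group} or a \emph{row group}. A group has at most $4(L+1)(W+1)^L$ points.

The following lemma is proved in Section~\ref{sec:rigid}.

\begin{lemma}\label{lem:rigid}
For every compact $X\subset\R^{d_0}$ there is an $\eta\in(0,1]$ with the following property. Suppose that $g\in\cF$ labels correctly the central group, at least half of the core groups, and row group $i$. Then there is a $\tau\in[0,M]^J$ such that $g(\xi^{(i)})<0$ whenever $\xi\in X$ and $\psi_\tau(\xi)\le-1/8$.
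\end{lemma}

Fix this $\eta$ for the set $X$ of all points $x+h$, where $x$ is a probe and $\|h\|_\infty\le1$.

\paragraph{Step 5: robust examples.}
By (F4) and a rescaling of the coordinates, for any $\nu>0$ we can choose the basis so that $B$ has two properties. It contains every $h$ supported on the free coordinates with $\|h\|_1\le1$. Moreover, its elements have free coordinates in $[-1,1]$ and all other coordinates in $[-\nu,\nu]$.

Let $z$ be a marked point of a window $(j,l)$, and suppose that $\phi_T(z)>\zeta_l$; the other case is symmetric. The gradient of $\Phi^k_j$ with respect to the free coordinates does not depend on $T$. Let $z_0$ minimize the inner product with this gradient over $B$. The ball $z-z_0+B$ contains $z$. Any point of it is reached from $z$ by two moves:
\begin{itemize}
\item a move of size at most $2$ in each free coordinate, which does not decrease $\Phi^k_j$;
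\item a move of size at most $2\nu$ in each of the other coordinates.
\end{itemize}
The coefficients of the free coordinates depend only on the template. For large $H$, the first move thus changes the $v_u$ by at most $H/4$ in total, and it preserves the active set. For small $\nu$, the second move changes $\phi_T$ by at most $\eta/2$, uniformly in $T$. By \eqref{eq:margin}, $\zeta_l<\phi_T<\zeta_l+H$ on the ball.

Give the center $z-z_0$ the label of $z$. No $f_T$ fails at this example, and a network that does not fail at it labels $z$ correctly. To sample from $\cD_0$, choose uniformly one of the three types of group, then a group of that type, then a marked point of the group, and output the corresponding example.

For (a), choose each row of $T$ by (T2). For large $H$ we have $\psi_\tau\le H/2$ on $X$ for all $\tau$. For small $\nu$, therefore, $0<\phi_T<H$ on $x^{(i)}+B$ for every point that was not chosen. Since $\chi>0$ on $(0,H)$, the network $f_T$ does not fail there.

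For (b), note that $2\eps_0<1/(24(L+1)(W+1)^L)$. Hence $g$ labels correctly the central group, more than half of the core groups, and more than half of the row groups. For each such row $i$, Lemma~\ref{lem:rigid} and (T1) show that $g$ fails in all $N$ of its blocks. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

\paragraph{Step 1: every unit is used.}
Consider a line whose marked points $g$ labels correctly. The whole line is the interval of level $0$. On an interval of level $\ell-1$, each preactivation in layer $\ell$ is affine. Cutting at the interior points where one of them changes sign produces at most $W+1$ intervals of level $\ell$. We call the intervals of level $L$ \emph{pieces}.

In each window, $g$ is positive at one end and nonpositive at the other. The zero closest to the positive end adjoins a piece on which $g$ is strictly monotone, in the same direction as $f_T$. These directions alternate, so the $(W+1)^L$ windows give distinct pieces. This is the largest possible number, and we conclude the following.
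\begin{itemize}
\item In each interval of level $\ell-1$, every unit of layer $\ell$ switches exactly once, and these switches occur at distinct times. Adjacent pieces differ in the state of exactly one unit.
\item The pieces correspond, in order, to the windows. The closure of each piece contains a zero of $g$ that lies in its window, and the slopes alternate in sign.
\end{itemize}
Number the boundaries between pieces $1,\dots,(W+1)^L-1$. Switches in layers below $L$ have numbers divisible by $W+1$. For a switch in layer $L$, the change of slope has the sign of the unit's output weight, which therefore determines the parity of the number.

\paragraph{Step 2: nearby lines have the same states.}
Let $o$ be an offset whose group is labeled correctly. We claim that, for $m\ge\ell$, the states of layers $1,\dots,\ell$ agree on corresponding pieces of $\cL_k$ and $\cL_k+D^{-m}o$.

Assume this for $\ell-1$. Fix an interval of level $\ell-1$ on $\cL_k$, and the corresponding intervals on the lines with $m\ge\ell-1$. A unit of layer $\ell$ has the same affine preactivation on all of them, so its switching time is an affine function of the displacement of the line. The times on $\cL_k$ and on the line $m=\ell-1$ differ by at most $D$. The times on $\cL_k$ and on a line with $m\ge\ell$ therefore differ by at most $1$.

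A switch lies between the zeros of its two pieces, and distinct windows are at least $2$ apart. The number of the switch thus changes by at most one. By the last two sentences of Step 1, it does not change at all. The side on which the unit is on is determined by the slope of its preactivation. This proves the claim.

\paragraph{Step 3: limits of the pieces.}
Suppose that the lemma is false, and take counterexamples $g$ along a sequence $\eta\to0$. We pass to subsequences whenever convenient. In particular, the row $i$, the correctly labeled core groups and all states of units are constant along the sequence.

Let $G^k_{j,l}$ be the affine function on $\R^d$ obtained by freezing all units in their states on piece $(j,l)$ of $\cL_k$. Let $\wh G^k_{j,l}$ be the multiple of it whose $t_k$-slope is $s_j$. By Step 2, it vanishes in window $(j,l)$ on $\cL_k$, and on $\cL_k+D^{-L}o$ for every correctly labeled offset $o$. The correctly labeled core offsets span the core, and neither they nor $D$ depend on $\eta$. Consequently,
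\begin{equation}\label{eq:limit}
\wh G^k_{j,l}\longrightarrow\Phi^k_j-\zeta_l\quad\text{on the core.}
\end{equation}
The row offset gives a second conclusion.
\begin{itemize}
\item[($*$)] The coefficient of $a_i$ in $\wh G^k_{j,l}$ tends to a number in $[-M,0]$. This number is zero if $S^k_j$ contains an even number of units of every trapezoid.
\end{itemize}

\paragraph{Step 4: identifying the first layer.}
Let $y$ be an affine function of the first-layer outputs of $g$, which may vary along the sequence. Let $Y^k_j$ be the affine function on $\R^d$ obtained from $y$ by freezing the first layer as on the $j$th interval of level $1$ of $\cL_k$. Call $y$ \emph{matched} if, for all $k$ and $j$,
\[
Y^k_j=\mu^k_j\,\wh Y^k_j,
\]
where $\mu^k_j\ne0$ and $\wh Y^k_j$ is a convex combination of the $\wh G^k_{j,l}$ over $l$. Put $\mu_y=\mu^1_0$. We claim that a matched $y$ satisfies
\begin{equation}\label{eq:matched}
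\frac{\mu^k_j}{\mu_y}\to1,\qquad
\frac y{\mu_y}=A+\sum_u\sigma_u[\wh v_u]_+,\qquad
\frac{Y^k_j}{\mu_y}=A+\sum_{u\in S^k_j}\sigma_u\wh v_u .
\end{equation}
Here $A$ is affine, $\wh v_u$ is a multiple of the preactivation of the first-layer unit of $g$ that is $u$th to switch on $\cL_1$, and the gradient of $\wh v_u$ on the core tends to that of $v_u$.

To prove this, take the first-layer unit that is $u$th to switch on $\cL_1$, and suppose that it is $j'$th on $\cL_2$. Both $Y^1_u-Y^1_{u-1}$ and $Y^2_{j'}-Y^2_{j'-1}$ are multiples of its preactivation. By \eqref{eq:limit}, $\nabla_q\wh Y^k_j\to\nabla_q\Phi^k_j$, and consecutive limits are independent. So both differences eventually have nonzero $q$-gradient, and the normalized $q$-gradient of the unit tends to a unit vector of $\Pi^1_u\cap\Pi^2_{j'}$. By \eqref{eq:planes}, $\pi_2(j')=u$ and the limit is parallel to $\gamma_u$. The units thus switch in the same order as those of $\phi_T$, on both lines.

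If $u=\pi_k(j)$, then $\gamma_u=\pm(\nabla_q\Phi^k_j-\nabla_q\Phi^k_{j-1})$. Comparing this with $\mu^k_j\nabla_q\wh Y^k_j-\mu^k_{j-1}\nabla_q\wh Y^k_{j-1}$ and using independence gives $\mu^k_j/\mu^k_{j-1}\to1$.

In $y/\mu^k_0$, the change of slope at this switch now tends to $s_j-s_{j-1}$, which has the sign $\sigma_u$. The unit therefore contributes a term $\sigma_u[\wh v]_+$, where the gradient of $\wh v$ on the core tends to plus or minus that of $v_u$. This holds for both $k$, so $\mu^2_0/\mu^1_0\to1$. The identity $[v]_+=[-v]_++v$ lets us choose the plus sign, at the cost of the affine term $A$. Eventually the $\wh v_u$ switch in the same order and in the same direction as the $v_u$, so their active sets are the $S^k_j$. This proves \eqref{eq:matched}.

\paragraph{Step 5: the higher layers.}
We show by induction on $\ell\ge2$ that each unit $w$ of layer $\ell$ has the same state on all the pieces $(j,0)$ of both central lines. Freeze layers $2,\dots,\ell-1$ in their common states, and let $y_w$ be the resulting preactivation of $w$. It is an affine function of the first-layer outputs.

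Fix $k$ and $j$. In the interval of level $\ell-1$ that contains piece $(j,0)$, the unit $w$ switches between two pieces $(j,l)$ and $(j,l+1)$. No other state changes there, so $G^k_{j,l}-G^k_{j,l+1}$ is a multiple of the function $Y^k_j$ belonging to $y_w$. The two pieces have slopes of opposite signs. Their difference is thus a nonzero multiple of a convex combination of $\wh G^k_{j,l}$ and $\wh G^k_{j,l+1}$. Hence $y_w$ is matched.

The pieces $(j,0),(j,1),\dots$ occur in the direction in which $\Phi^k_j$ increases, and $\wh Y^k_j$ has the same slope as $\Phi^k_j$. So $\wh Y^k_j<0$ in the interior of piece $(j,0)$, and $w$ is on there exactly when $\mu^k_j<0$. By \eqref{eq:matched}, this is eventually equivalent to $\mu_{y_w}<0$, whatever $k$ and $j$ are. The induction is complete.

Let $g_0$ be $g$ with layers $2,\dots,L$ frozen in these states. It is matched, with $Y^k_j=G^k_{j,0}$. Moreover $\mu_{g_0}>0$, because $\chi$ is increasing at $0$.

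\paragraph{Step 6: the trapezoids cannot be removed.}
Apply \eqref{eq:matched} to $g_0$. Since $\zeta_0=0$, differences of consecutive pieces in \eqref{eq:limit} give $\wh v_u\to v_u$ on the core, and then $A\to7\omega$ on the core. By ($*$), the coefficient of $a_i$ in each $\wh v_u$ has a limit, which we call $-\theta_u$. If $u$ belongs to no trapezoid, then ($*$) gives the limit zero on both adjacent pieces, so $\theta_u=0$. The case $j=0$ now shows that the coefficient of $a_i$ in $A$ tends to zero.

Let $u_1,\dots,u_4$ be the units of trapezoid $c$. Their signs are $+,-,+,-$. Applying ($*$) on $\cL_1$ after one, two and four of them have switched gives
\[
\theta_{u_1}\in[0,M],\qquad\theta_{u_1}=\theta_{u_2},\qquad\theta_{u_3}=\theta_{u_4}.
\]
On $\cL_2$ the first two to switch are $u_1$ and $u_4$, so $\theta_{u_1}=\theta_{u_4}$. All four limits thus have a common value $\tau_c\in[0,M]$, and
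\begin{equation}\label{eq:conv}
g_0(\xi^{(i)})/\mu_{g_0}\longrightarrow\psi_\tau(\xi)\quad\text{uniformly on }X .
\end{equation}

Now let $w$ be a unit in a higher layer. The functions $\wh v_u$ for $y_w$ and for $g_0$ are multiples of one another. Their gradients on the core have the same nonzero limit, so their ratio tends to $1$. By \eqref{eq:matched}, on the span of the core and the $a_i$-axis, $y_w/\mu_{y_w}-g_0/\mu_{g_0}$ has the same locally uniform limit as $\wh Y^1_0-\wh G^1_{0,0}$, where $\wh Y^1_0$ belongs to $y_w$. By \eqref{eq:limit} and ($*$), this limit is a constant in $[-\zeta_{\max},0]$.

Together with \eqref{eq:conv}, this shows that, far enough along the sequence,
\[
g_0(\xi^{(i)})<0\qquad\text{and}\qquad y_w(\xi^{(i)})/\mu_{y_w}<0\quad\text{for all }w,
\]
at every $\xi\in X$ with $\psi_\tau(\xi)\le-1/8$. The second set of inequalities shows, layer by layer, that the true states at $\xi^{(i)}$ are the frozen ones. Hence $g(\xi^{(i)})=g_0(\xi^{(i)})<0$, and $g$ is not a counterexample. \qed

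\subsection{Standard facts}\label{sec:facts}

\begin{itemize}
\item[(F1)] \emph{Sign patterns} \cite{gj}. If $N\ge P$, then $N$ real polynomials of degree at most $D\ge1$ in $P$ variables take at most $(8eDN/P)^P$ sign vectors in $\{-,0,+\}^N$. Shorter lists can be padded to length $P$.
\item[(F2)] \emph{Oriented matroids} \cite[Chapter 3]{om}. The signs of all minors of a real matrix determine the set of sign vectors of the elements of its column space.
\item[(F3)] \emph{Consistent hypotheses} \cite{behw}. Suppose that a class of $\{0,1\}$-valued functions takes at most $\Pi(n)$ patterns on any $n$ points, and that $n\ge8/\eps$. The probability that some member with mean greater than $\eps$ vanishes on $n$ independent samples is at most $2\Pi(2n)2^{-\eps n/2}$. The measurability condition of \cite{behw} holds here because the class is semialgebraic.
\item[(F4)] \emph{Auerbach's lemma.} For every norm on $\R^d$ there is a basis in which its unit ball contains the $\ell_1$ unit ball and is contained in the $\ell_\infty$ unit ball.
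\end{itemize}

\end{document}
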